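# Constrained Stable and Superstable Marriage in a Near-Linear Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to polylogarithmic factors, the distributed round complexity of the stable marriage problem with precedence constraints. These constraints have the form "if Peter's regret is at least $a$, then Paul's regret is at least $b$." Preference lists may be incomplete. They may also have ties, in which case we require superstability.

We give a randomized algorithm that takes $\tilde O(n)$ rounds with messages of $O(\log n)$ bits. It runs on any connected network of $n$ people that links the acceptable pairs and the pairs of men who share a constraint. With high probability, it decides whether a feasible marriage exists, finds the man-optimal one, and tells every person all of his or her partners in feasible marriages. The Lattice-Linear Predicate algorithm can take $\Theta(n^2)$ rounds on this problem. We also show that $\Omega(n/\log n)$ rounds are necessary, even with strict lists on networks of diameter five.

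## 1. Introduction

Many combinatorial problems ask for the least vector that satisfies a lattice-linear predicate [4, 10]. The Lattice-Linear Predicate (LLP) algorithm finds this vector by letting each process advance its own component whenever that component is forbidden. Garg [11] applies the method to stable marriage [9] with external constraints and with ties. For $O(n^2)$ constraints, he also obtains a distributed algorithm that sends $O(n^2)$ short messages.

These algorithms can be slow. Each advance may enable only one further advance, so an execution can take $\Theta(n^2)$ rounds. In this paper, we show that such long chains of advances can be avoided.

The *regret* $G[i]$ of man $i$ is the rank of his partner in his list. A *precedence constraint* has the form
$$G[i]\ge a\ \Rightarrow\ G[j]\ge b,$$
where $i=j$ is allowed. These are the constraints expressed by the constrained SMP graph of [11], with cycles permitted. They include comparisons of regret and, for strict lists, forced and forbidden pairs. We call a marriage *feasible* if it is superstable and satisfies all the constraints. Without ties, superstability is ordinary stability.

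**Theorem 1.** *Consider $n$ people with possibly incomplete lists, ties, and any number of precedence constraints. Suppose that the network is connected and links every acceptable pair and every two men who share a constraint. There is a randomized algorithm that takes $\tilde O(n)$ rounds, uses messages of $O(\log n)$ bits, and with high probability decides whether a feasible marriage exists. If one exists, every person learns his or her partner in the man-optimal feasible marriage, and the set of his or her partners over all feasible marriages.*

**Theorem 2.** *In the same model, deciding whether a feasible marriage exists takes $\Omega(n/\log n)$ rounds. This holds even with error probability $1/3$, strict lists, acyclic constraints, and networks of diameter at most five.*

The algorithm has two parts. Section 3 solves any system of precedence constraints between neighboring processes in $\tilde O(n+H)$ rounds, where $H\le n^{O(1)}$ is the number of values of each variable. The LLP algorithm can take $\Theta(nH)$ rounds on such a system. Our observation is that a long chain of implications must return to the same process, and that every such return can be replaced by a local step. Section 4 finds all stable pairs of an instance without ties in $\tilde O(n)$ rounds. Once these pairs are known, feasibility becomes a system of precedence constraints (Section 5).

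Sequential algorithms for these problems are well known. Gusfield [13] finds all stable pairs, Irving [16] finds a superstable marriage, and Hu and Garg [15] represent all superstable marriages. Feder, Megiddo and Plotkin [5] give a sublinear-time PRAM algorithm for stable matching by an interior point method.

In the distributed setting, stable marriage needs $\Omega(n)$ rounds on paths [8] and $\Omega(\sqrt n/\log n)$ rounds on networks of logarithmic diameter [19]. Much faster algorithms exist if some blocking pairs are tolerated [3, 8, 22]. With complete lists, all preferences can be collected in $O(n)$ rounds [22], but this does not extend to general networks or to $\Theta(n^3)$ constraints. We know of no earlier $o(n^2)$ bound on general networks for constrained stable marriage, for superstable marriage, or for finding all stable pairs.

We use several ideas from earlier work.

- The pivoting scheme of Lemma 5 is adapted from parallel reachability algorithms [2, 6, 17]. It is scheduled by random delays [12, 20].
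- The iteration in Section 4.1 is Nemirovski's mirror-prox method [21]. We apply it to the stability inequalities studied by Roth, Rothblum and Vande Vate [23]. Cutting lists at quantiles follows Teo and Sethuraman [25].
- The splitting rule in Section 4.4 is adapted from Schudy's algorithm for strongly connected components [24].
- Fleiner, Irving and Manlove [7] treat superstability by breaking ties and adding two-variable clauses, as we do in Section 5.

## 2. Background: The Model and the Lattice of Stable Marriages

There are $n\ge2$ people in all, and each is a process with an $O(\log n)$-bit identifier. Computation proceeds in synchronous rounds. In each round, every link carries $O(\log n)$ bits in each direction (the CONGEST model). Each person knows $n$ and his or her own list. Each constraint is known to at least one of the men in it.

Electing a leader, building a spanning tree and summing over the tree take $O(n)$ rounds. The notation $\tilde O$ hides powers of $\log n$. "With high probability" means with probability at least $1-n^{-c}$, for any desired constant $c$.

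An *instance* is a bipartite graph of acceptable pairs in which every person ranks his or her neighbors. A *marriage* is a matching $M$, and $M(v)$ is the partner of $v$. Being unmatched ranks just below the last acceptable partner. An edge outside $M$ *blocks* $M$ if neither end strictly prefers its situation in $M$ to that edge. A marriage with no blocking edge is *superstable*. If there are no ties, we call the instance *strict* and the marriage *stable*. A *stable pair* is an edge of some stable marriage.

We use the following facts about strict instances [14].

- A stable marriage exists. The Gale–Shapley algorithm finds one in a number of rounds linear in the number of edges.
- All stable marriages match the same people.
- Write $M\le N$ if every man weakly prefers $M$ to $N$. For stable marriages, this holds iff every woman weakly prefers $N$ to $M$.
- The stable marriages form a lattice under this order. The join $M\vee N$ gives every man the worse, and every woman the better, of the two partners. The meet $M\wedge N$ does the opposite.

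A *truncation* of a strict instance is obtained when each person discards a final segment, possibly empty, of his or her list. An edge is removed if either end discards it.

**Lemma 3.** *Let $I'$ be a truncation of $I$, and let $N$ be stable in $I'$. Every edge that blocks $N$ in $I$ was discarded by a person unmatched in $N$. If $I'$ contains a perfect stable marriage of $I$, then the stable marriages of $I'$ are exactly the stable marriages of $I$ contained in $I'$.*

*Proof.* A blocking edge is not in $I'$, so one of its ends discarded it. If that end were matched in $N$, it would prefer its partner to the edge.

A stable marriage of $I$ contained in $I'$ is clearly stable in $I'$. If one of these is perfect, then all stable marriages of $I'$ are perfect, and the first claim shows that they are stable in $I$. ∎

## 3. A Distributed Algorithm for Precedence Constraints

This section does not involve marriages. Each process $v$ of a connected network has a variable $X[v]\in\{1,\dots,H\}$, where $H\le n^{O(1)}$. A *precedence system* is a set of constraints
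$$X[u]\ge a\Rightarrow X[v]\ge b,\qquad 1\le a,b\le H+1,$$
in which $u$ and $v$ are equal or adjacent. Its solutions are closed under componentwise minimum and maximum.

For fixed $u$, $v$ and $a$, only the largest $b$ matters. Hence, after $O(H)$ rounds, both ends of every link know all the relevant constraints on that link.

As an example, take a ring with $X[v+1]\ge X[v]$ for $v<n$ and $X[1]\ge\min(H,X[n]+1)$. The LLP algorithm goes around this ring $H-1$ times.

**Theorem 4.** *In $\tilde O(n+H)$ rounds, with high probability, the processes can decide whether a precedence system has a solution, and each process $v$ can learn the set of values that $X[v]$ takes in the solutions.*

We form a directed graph on the *events* $(v,h)$, $1\le h\le H+1$. The event $(v,h)$ stands for $X[v]\ge h$. There is an arc for each constraint, and a *downward* arc from $(v,h+1)$ to $(v,h)$. Solutions correspond to the sets of events that are closed under the arcs, contain every $(v,1)$, and contain no $(v,H+1)$.

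An arc within a process has length 0, and an arc between processes has length 1. We first show how to detect short cycles everywhere in this graph at once.

**Lemma 5.** *In $\tilde O(n+H)$ rounds, the events can be partitioned into clusters so that events in a cluster are mutually reachable, and any fixed closed walk of length at most $3n$ lies in one cluster with probability at least $1/2$. Each process learns how its own events are grouped.*

*Proof.* Let $s_i=n(H+1)(3/4)^i$, and let $k=O(\log n)$ be the least index with $s_k<1$. For a large constant $c$, put
$$\Lambda=3n\lceil 8ck\ln n\rceil,\qquad \rho_i=(k-i)(\Lambda+3n).$$
Initially all events are *active* and form one *part*. The distance $d$ is always measured inside the current part. For $i=0,\dots,k-1$, we perform the following steps.

1. A leader announces a uniformly random $r\in\{\rho_{i+1}+1,\dots,\rho_{i+1}+\Lambda\}$.
2. Each active event independently becomes a *pivot* with probability $\min(1,c\ln n/s_i)$.
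3. Each pivot $u$ searches its out-ball $\{b:d(u,b)\le r\}$ and its in-ball $\{b:d(b,u)\le r\}$.
4. Each part is split so that two events stay together iff they lie in exactly the same balls.
5. A new part that lies in both balls of some pivot becomes a cluster, and its events become inactive.

Events in a cluster reach each other through that pivot. Any event still active at the end becomes a cluster by itself.

*The balls shrink.* We claim that, with high probability, at the start of level $i$ the in-ball and the out-ball of radius $\rho_i$ of every active event each have at most $s_i$ events. This holds for $i=0$. For $i=k$, it says that no event is active.

Assume the claim for $i$, fix $r$ and an active event $a$, and let $B=\{u:d(u,a)\le r\}$. The next in-ball of $a$ is contained in $B$, so we may assume that $|B|>s_{i+1}$.

For $u,b\in B$, say that $u$ *spares* $b$ if $d(u,b)\le r<d(b,u)$. If $u\in B$ is a pivot and $a$ stays active, then $a$ lies in the out-ball of $u$ but not in its in-ball. Thus $b$ can stay with $a$ only if $u$ spares $b$.

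Sparing is asymmetric, so there are at most $|B|^2/2$ sparing pairs. Therefore at most $3|B|/4\le s_{i+1}$ events are spared by $2|B|/3$ or more members of $B$. For any other $b\in B$, more than $|B|/3>s_i/4$ members do not spare $b$. One of them is a pivot with probability at least $1-n^{-c/4}$. A union bound, together with the symmetric argument for out-balls, proves the claim.

*Short closed walks survive.* Let $Q$ be a closed walk of length at most $3n$ inside an active part, and fix $a\in Q$. For a pivot $u$, the distances $d(u,b)$ with $b\in Q$ are all infinite or differ by at most $3n$. Hence the out-ball of $u$ splits $Q$ for at most $3n$ values of $r$. It can do so only if $d(u,a)\le r+3n\le\rho_i$, and the expected number of such pivots is at most $c\ln n$.

The same holds for in-balls. So level $i$ splits $Q$ with probability at most $2c\ln n\cdot3n/\Lambda\le1/(4k)$. Summing over the levels, and adding the probability that the claim fails, gives less than $1/2$.

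*Implementation.* Every part meets the events of a process in an interval. This follows by induction: because of the downward arcs, an out-ball meets such an interval in a lower segment, and an in-ball meets it in an upper segment.

By the claim and a Chernoff bound, every event lies in $O(\log n)$ balls at each level, with high probability. A part can therefore be named, in polylogarithmically many bits, by the list of balls that have contained it.

Each search is breadth-first. At step $t$, a process computes which of its events are within distance $t$, following its local arcs without communication. If this set has grown, it sends the two ends of the set to its neighbors, together with $t$ and the names of the search and the part. We charge this transmission to a newly reached event. A process thus makes $O(H\log n)$ transmissions per level, and at most one per search in each step.

Start each search after an independent uniform delay in $\{1,\dots,H\}$. The number of transmissions of a process in a given step is then a sum of independent indicators with mean $O(\log n)$. It is $O(\log n)$ with high probability, so a step takes polylogarithmically many rounds. A level has $O(H+\rho_0)=\tilde O(n+H)$ steps. ∎

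*Proof of Theorem 4.* A *phase* runs Lemma 5 independently $O(\log n)$ times. Each process then adds arcs of length 0 between any two of its own events that shared a cluster. This does not change reachability. With high probability, it joins every two events of a process that lay on a common closed walk of length at most $3n$.

After a phase, any old walk of length at most $3n$ can be replaced by a walk of length less than $n$. Let $(v,h)$ be the first event of the walk, and let $(v,h')$ be its last event at process $v$.

- If $h'\le h$, we go from $(v,h)$ to $(v,h')$ by downward arcs.
- If $h'>h$, the subwalk between them and the downward arcs back form a closed walk of length at most $3n$. So there is a new arc from $(v,h)$ to $(v,h')$.

We then follow the next arc of the walk and repeat. The resulting walk never returns to a process, so its length is less than $n$.

A phase therefore reduces a distance $d$ to at most $n\lceil d/(3n)\rceil\le d/3+n$. After $O(\log n)$ phases, every finite distance is at most $3n$. After one more phase, process $v$ has an arc from $(v,h)$ to $(v,h+1)$ whenever the former reaches the latter.

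Now search forward from all events $(v,1)$ together, and backward from all events $(v,H+1)$ together. Each search takes $O(n)$ rounds, since a process only has to send its highest or lowest reached event. The system has a solution iff the forward search reaches no $(v,H+1)$.

Suppose that it has one. The least closed set containing $(v,h)$ and all events $(u,1)$ is the union of the sets reachable from these events. Hence some solution has $X[v]=h$ iff all of the following hold:

- the forward search does not reach $(v,h+1)$;
- the backward search does not reach $(v,h)$;
- $(v,h)$ does not reach $(v,h+1)$.

Process $v$ can check all three conditions. ∎

## 4. A Distributed Algorithm for All Stable Pairs

All instances in this section are strict. We prove the following result.

**Theorem 6.** *In a strict instance, every person can learn all of his or her stable partners in $\tilde O(n)$ rounds, with high probability.*

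The proof, in Section 4.4, repeatedly splits the lattice of stable marriages. It needs a subroutine for the least and greatest stable marriages of an instance, which we build first.

### 4.1 Weights on the edges

Let $x$ assign a weight to each edge. The *load* $\ell_v(x)$ is the total weight at $v$. Let $a_{v,e}(x)$ be the total weight of the edges that $v$ strictly prefers to $e$. For $e=(m,w)$, define
$$F_e(x)=a_{m,e}(x)+a_{w,e}(x)+x_e-1 .$$
Every real vector $\delta$ satisfies $\sum_{e\ni v}\delta_e\,(a_{v,e}(\delta)+\delta_e/2)=\ell_v(\delta)^2/2$. Therefore
$$\langle F(x)-F(y),x-y\rangle=\tfrac12\sum_v(\ell_v(x)-\ell_v(y))^2 .$$

We identify a marriage $N$ with its indicator vector. Then $F_e(N)$ is 0 on $N$, is $-1$ on the edges that block $N$, and is nonnegative elsewhere. For $x\ge0$, it follows that
$$\langle F(x),x-N\rangle\ \ge\ \Psi_N(x):=\tfrac12\sum_v(\ell_v(x)-\ell_v(N))^2-\sum_{e\text{ blocks }N}x_e .\tag{1}$$
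The function $\Psi_N$ is convex. For $x>0$, we also define
$$D(N,x)=\sum_e x_e-|N|-\sum_{e\in N}\ln x_e .$$
Since $s-1-\ln s\ge0$, we have $D(N,x)\ge\sum_{e\notin N}x_e\ge0$.

Let $\eta=1/32$, $T\le n^{O(1)}$ and $\zeta=1/(1000nT)$. We use the following iteration.

> **Algorithm Weights**
>
> **input:** $T$, and weights $x^0$ with entries at least $n^{-2}$ and loads at most 4
>
> **init:** $x:=x^0$
>
> **repeat** $T$ times, for all edges $e$ in parallel:
> 1. $y_e:=x_e\exp(-g_e)$, where $|g_e-\eta F_e(x)|\le\zeta$
> 2. $x_e:=x_e\exp(-h_e)$, where $|h_e-\eta F_e(y)|\le\zeta$
>
> **output:** the average $z$ of the $T$ vectors $y$

To compute $g_e$, each end $v$ sends $\eta(a_{v,e}(x)+x_e/2-1/2)$, rounded to the nearest multiple of $\zeta$, and the two numbers are added. The same is done for $h_e$. An iteration takes two rounds, and both ends hold the same weights. We show below that the loads stay bounded, so messages have $O(\log n)$ bits.

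**Lemma 7.** *Let $\tau=\eta T\ge100\ln n$ and $\Delta_N=D(N,x^0)+1$.*

*(a) For every marriage $N$, $\Psi_N(z)\le\Delta_N/\tau$.*

*(b) For every stable marriage $N$, $\sum_{e\notin N}z_e\le2\Delta_N$.*

*(c) For every edge $e$, $F_e(z)\ge-0.1$.*

*Proof.* Consider an iteration that takes $x$ to $x'$, and assume that the loads of $x$ are at most 4. Then $-1\le F_e(x)\le7$, so $|g_e|\le1/4$ and $0.8x\le y\le1.04x$. For $e\ni v$, this gives $F_e(y)\ge0.8(a_{v,e}(x)+x_e/2)-1$. By convexity of the exponential function,
$$\ell_v(x')\le1.04\sum_{e\ni v}x_e\exp\Big(-\frac{a_{v,e}(x)+x_e/2}{40}\Big)\le1.04\int_0^4\exp(-s/40)\,ds<4 .$$
Thus the loads of $x$ are always at most 4, and those of $y$ are at most 4.2.

Let $\phi(s)=\exp(s)-1-s$. Substituting $x_e=y_e\exp(g_e)$ and $x'_e=y_e\exp(g_e-h_e)$ gives
$$D(N,x')-D(N,x)=\langle h,N-y\rangle+\sum_e y_e\big(\phi(g_e-h_e)-\phi(g_e)\big).$$
Put $\sigma=\sum_e(x_e-y_e)^2/y_e$. Since $\phi(s)\ge(\exp(s)-1)^2/4$ for $|s|\le1/4$, we have $\sum_e y_e\phi(g_e)\ge\sigma/4$.

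Next put $d_v=\sum_{e\ni v}|x_e-y_e|$. The Cauchy–Schwarz inequality gives $\sum_v d_v^2\le8.4\sigma$. For $e=(m,w)$, we have $|g_e-h_e|\le\eta(d_m+d_w)+2\zeta\le1$. Since $\phi(s)\le s^2$ for $|s|\le1$,
$$\sum_e y_e\phi(g_e-h_e)\le3\eta^2\cdot4.2\sum_v d_v^2+12\zeta^2\sum_e y_e\le\sigma/4+26n\zeta^2 .$$
Finally, $\langle h,N-y\rangle\le-\eta\langle F(y),y-N\rangle+2.6n\zeta$. With (1), these bounds give
$$D(N,x')\le D(N,x)-\eta\Psi_N(y)+1/T .$$

Summing over the iterations and using the convexity of $\Psi_N$ proves (a). If $N$ is stable, then $\Psi_N\ge0$. Hence $D(N,x)\le\Delta_N$ at all times, and (b) follows from $y\le1.04x$.

A weight grows by a factor of at most $4n^2\le n^4$ in all, so the values $h_e$ sum to at least $-4\ln n$. Since $F$ is affine, $\tau F_e(z)\ge-4\ln n-T\zeta$. This proves (c). ∎

### 4.2 From weights to a stable marriage

The weights $z$ define two truncations. In both, a person $v$ discards $e$ when $a_{v,e}(z)$ exceeds a threshold. In the *first truncation*, the threshold is 0.4 for men and 0.7 for women. In the *second*, it is 0.7 for men and 0.4 for women.

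**Lemma 8.** *Let $S$ be the set of people matched in the stable marriages. Suppose that $\ell_v(z)\ge0.9$ for $v\in S$ and $\ell_v(z)\le0.1$ for $v\notin S$. Let $N$ be stable in one of the two truncations. Let $u$ count the unmatched people in $S$ and the matched people outside $S$. Then $\Psi_N(z)\ge u/20$. If $u=0$, then $N$ is stable in the original instance.*

*Proof.* By symmetry, consider the first truncation. People outside $S$ discard nothing. By Lemma 3, every blocking edge is therefore discarded by an unmatched member of $S$. This proves the last claim.

An unmatched member of $S$ with load $\ell$ and threshold $\lambda$ discards weight at most $\ell-\lambda$. That person contributes at least $\ell^2/2-(\ell-\lambda)\ge\lambda-1/2$ to $\Psi_N(z)$. A matched person outside $S$ contributes at least $0.4$.

Let $p$ and $q$ count the unmatched men and women in $S$. Let $p'$ and $q'$ count the matched men and women outside $S$. Then $p-p'=q-q'$, so
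$$\Psi_N(z)\ge-0.1p+0.2q+0.4(p'+q')=0.05(p+q)+0.25p'+0.55q'\ge u/20 .\qquad∎$$

**Lemma 9.** *Given an instance on $k\le n$ people and a rooted tree of links spanning them, a stable marriage can be found in $O(k\log^2n)$ rounds.*

*Proof.* Assume that $k\ge2$. Run Weights with $x^0_e=1/n$ and $T=\lceil12800k\ln n\rceil$. Every marriage has $\Delta_N\le2k\ln n$, so $\Psi_N(z)\le1/200$. Applied to a stable $N$, this shows that every load is within 0.1 of its value in $N$. Lemma 8 now shows that every stable marriage of either truncation is stable in the given instance.

An edge in both truncations has $a_{m,e}(z)\le0.4$ and $a_{w,e}(z)\le0.4$. By Lemma 7(c), it has $z_e\ge0.1$. The total weight is at most $0.55k$, so there are at most $5.5k$ such edges. If the instance has $t$ edges, the smaller truncation thus has at most $t/2+3k$.

We count the edges over the tree, keep the smaller truncation, and repeat. After $O(\log k)$ repetitions at most $7k$ edges remain, and we run the Gale–Shapley algorithm. ∎

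Once a stable marriage is known, each matched person discards his or her list from the first unmatched neighbor onward. We also remove the unmatched people. No stable marriage uses a discarded edge, and Lemma 3 shows that no new stable marriage appears. From now on, all stable marriages are perfect.

### 4.3 Advancing in the lattice

We next show how to move up in the lattice at a cost governed by the number of people who must change partners. The cost does not depend on how far they move in their lists.

**Lemma 10.** *Let $M$ be a perfect stable marriage of $I$. Let $I'$ be the truncation in which one woman $w$ discards a final segment containing $M(w)$. For $1\le J\le2n$, she can run a procedure Probe that takes $O(J\log^3n)$ rounds. It either fails and changes nothing, or replaces $M$ by a stable marriage of $I$ contained in $I'$. It succeeds whenever some such marriage $N^*$ has $|N^*\setminus M|\le J$.*

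*Proof.* Suppose first that $N^*$ exists, and consider a run of Weights on all of $I'$. Let $x^0_e=1$ for $e\in M$ and $x^0_e=n^{-2}$ otherwise. One edge of $M$ is missing from $I'$, so the total weight is at most $|M|$. Every marriage $N$ of $I'$ therefore has
$$\Delta_N\le|M|-|N|+2|N\setminus M|\ln n+1 .\tag{2}$$
Let $R=2J\ln n+1$ and $T=\lceil32000R\ln n\rceil$. Then $\Delta_{N^*}\le R$, and Lemma 7(a) shows that all loads of $z$ are at least 0.9. Let $I''$ be the first truncation of $I'$ defined by $z$.

Call $v$ *quiet* if $N^*(v)=M(v)$ and the other edges at $v$ have total weight less than 0.1. By Lemma 7(b), at most $2J+40R\le42R$ people are not quiet.

A quiet person $v$ has no edge in $I''\setminus M$. Indeed, the $M$-edge of $v$ has weight more than 0.8, so $v$ discards every worse edge. A better edge $e$ has $a_{v,e}(z)+z_e<0.1$. By Lemma 7(c), its other end $v'$ has $a_{v',e}(z)>0.8$ and discards it.

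Thus every stable marriage $N$ of $I''$ has $|N\setminus M|\le21R$. If it leaves $u$ people unmatched, then (2) and Lemmas 7 and 8 give
$$\frac u{20}\le\frac{u/2+42R\ln n+1}{1000R\ln n}.$$
Hence $u=0$. By Lemma 3, $N$ is stable in $I$.

Let $Z$ consist of the ends of the edges of $I''\setminus M$ and their partners in $M$. Then $|Z|\le84R$ and $w\in Z$. Let $C$ be the component of $w$ in the subgraph of $I$ induced by $Z$. No edge of $I''$ or of $M$ leaves $C$. So any stable marriage $N_C$ of $I''$ restricted to $C$ extends to a stable marriage $N$ of $I''$. This $N$ agrees with $M$ outside $Z$.

Let $M'$ equal $N_C$ on $C$ and $M$ elsewhere. An edge of $I$ with an end in $C$ has its other end in $C$ or outside $Z$, so both ends have their partners from $N$. Both ends of any other edge have their partners from $M$. Since $N$ and $M$ are stable in $I$, so is $M'$. It lies in $I'$ because $w\in C$.

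It remains to compute $M'$ locally. The woman $w$ wakes everyone within distance $3T$ in $I$ and fixes a starting round. These people run Weights on the part of $I'$ that they induce. The run lasts $2T$ rounds. Hence everyone within distance $T/2$ of $w$ obtains the same weights, and the same membership in $Z$, as in the run on all of $I'$.

She then explores $C$ by breadth-first search, failing if $w\notin Z$ or $|C|>84R$. The people in $C$ compute $N_C$ by Lemma 9. They adopt it only if it is perfect on $C$ and no edge with an end in $C$ blocks $M'$. This check makes the procedure safe when $N^*$ does not exist. The number of rounds is $O(T+R\log^2n)=O(J\log^3n)$. ∎

**Lemma 11.** *Given a perfect stable marriage $M$ of an instance on at most $n$ people, its greatest and least stable marriages can be found in $\tilde O(n)$ rounds, with high probability, using only the edges of the instance.*

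*Proof.* By symmetry, it suffices to find the greatest. We treat each connected component separately. At all times, every woman discards the men worse than her current partner. By Lemma 3, the remaining stable marriages are those that are at least the current $M$. So successful probes only increase $M$.

Let $B_w$ be the least stable marriage of the given instance in which $w$ has her best stable partner. Let $j(w)$ be the number of women $v$ who strictly prefer $B_w(v)$ to $M(v)$. This number never increases. It is zero iff $w$ has her best stable partner, in which case we call her *finished*. Every woman counted by $j(w)$ is unfinished.

In the procedure $\mathrm{Push}(w,J)$, woman $w$ runs a binary search for her best attainable rank, testing each rank by Probe with parameter $J$. This takes $O(J\log^4n)$ rounds. If $j(w)\le J$, then $M\vee B_w$ serves as $N^*$ in every test of an attainable rank. In that case Push finishes $w$.

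Let $\kappa=\lceil\log_2n\rceil+1$. A *pass* does the following for each $J=1,2,4,\dots,2^{\kappa-1}$.

1. Every woman selects herself independently with probability $\min(1,4\kappa/J)$.
2. A token traverses a fixed spanning tree. It waits at each selected woman $w$ while she runs $\mathrm{Push}(w,J)$.

With high probability, $O(\kappa n/J)$ women are selected for each $J$. So a pass takes $\tilde O(n)$ rounds.

Suppose that $\omega$ women are unfinished at the start of a pass. Let $W_J$ consist of those with $J/2<j(w)\le J$ at that time. Fix an unfinished woman $v$, and order the women $w\in W_J$ by how much $v$ likes $B_w(v)$, best first. After the first selected woman in this order is pushed, $v$ is counted only for the women before her. The expected number of these is at most $J/(4\kappa)$, where we count all of $W_J$ if nobody is selected.

After the pass, the expected value of $\sum_{w\in W_J}j(w)$ is therefore at most $\omega J/(4\kappa)$. The expected number of women in $W_J$ who still have $j(w)>J/2$ is at most $\omega/(2\kappa)$. Summed over all $J$, this is at most $\omega/2$.

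Let $\Phi$ be the sum of $1+\lceil\log_2j(w)\rceil$ over the unfinished women. Then $\Phi\le\kappa\omega$, and a pass decreases $\Phi$ in expectation by at least $\omega/2\ge\Phi/(2\kappa)$. After $O(\log^2n)$ passes, $\Phi=0$ with high probability. ∎

### 4.4 Splitting the lattice

For stable marriages $L\le L'$ of an instance $I$, define an instance $I[L,L']$ as follows. Its people are those whose partners in $L$ and $L'$ differ. It contains an edge if, at each end $v$, the edge lies between $L(v)$ and $L'(v)$, inclusive, in the list of $v$.

**Lemma 12.** *The stable marriages of $I[L,L']$, extended by $L\cap L'$, are exactly the stable marriages $N$ of $I$ with $L\le N\le L'$.*

*Proof.* Every such $N$ restricts to a perfect stable marriage of $I[L,L']$. In particular, all stable marriages of $I[L,L']$ are perfect.

Conversely, extend one of them to $N$, and suppose that $(m,w)$ blocks $N$. Then $m$ prefers $w$ to $L'(m)$. Since $L'$ is stable, $w$ prefers $L'(w)$ to $m$. Likewise $w$ prefers $m$ to $L(w)$, so $m$ prefers $L(m)$ to $w$. Thus $(m,w)$ is an edge of $I[L,L']$, a contradiction. ∎

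*Proof of Theorem 6.* A *piece* is a connected component of an instance of the form $I[L,L']$. Its least and greatest stable marriages are the restrictions of $L$ and $L'$. We find the least and greatest stable marriages of the whole instance, record their edges, and form the initial pieces from them. We then split all pieces in parallel, level by level.

*One split.* Let $I$ be a piece with least and greatest stable marriages $L$ and $L'$. Call the edges of $I\setminus L$ *targets*, and let $q$ be their number. A stable marriage *attains* the target $(m,w)$ if the partner of $w$ is at least as good as $m$. A join attains a target iff one of its terms does. Let $K(e)$ be the least stable marriage that attains $e$. The split has three steps.

1. Order the targets at random as $e_1,\dots,e_q$. Put $L_0=L$ and $L_t=L_{t-1}\vee K(e_t)$. Find the first $i$ such that $L_i$ attains more than $q/2$ targets.
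2. Let $w$ be the woman of $e_i$, and let $m=L_i(w)$. Find the greatest stable marriage $L^-\le L_i$ in which $m$ has a partner better than $w$.
3. Record the edges of $L_{i-1}$, $L^-$ and $L_i$. The new pieces are the components of $I[L,L_{i-1}]$, $I[L_{i-1},L^-]$ and $I[L_i,L']$.

A stable marriage $N$ with $L_{i-1}\le N<L_i$ does not attain $e_i$, so it gives $m$ a partner better than $w$. Hence $L^-$ exists and is at least every such $N$. In particular, $L_{i-1}\le L^-$, and no stable marriage lies strictly between $L^-$ and $L_i$.

*Correctness.* By Lemma 12, every recorded edge is a stable pair of the original instance. Conversely, suppose that an unrecorded edge $e$ belongs to a stable marriage $N$ of the piece. In the list of its man, $e$ lies strictly between his partners in two consecutive members $A\le A'$ of the chain
$$L\le L_{i-1}\le L^-\le L_i\le L'.$$
Then $(N\vee A)\wedge A'$ contains $e$ and lies strictly between $A$ and $A'$. So $(A,A')\ne(L^-,L_i)$, and $e$ is a stable pair of a new piece. When no pieces remain, all stable pairs have been recorded.

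*The cost of a level.* The order is given by random keys of $O(\log n)$ bits, which are distinct with high probability. The marriage $L_t$ is the least stable marriage of a truncation by the women, and this truncation contains $L'$. Thus Lemma 11 and a binary search over the keys find $L_{i-1}$ and $L_i$. The marriage $L^-$ is the greatest stable marriage of a truncation by the men that contains $L_{i-1}$, so Lemma 11 finds it too.

At any level, the pieces containing a woman occupy nontrivial segments of her list that share only end points. Each edge therefore lies in at most two pieces. All pieces of a level can be split together in $\tilde O(n)$ rounds.

*The number of levels.* For a target $e$, let $U(e)$ be the set of targets $f$ in its piece with $K(f)\ge K(e)$, and let $s=|U(e)|\ge1$. The *potential* of $e$ is $qs$. It becomes zero when $e$ is no longer a target.

The targets of $I[A,A']$ are old targets that are attained by $A'$ and not by $A$. So $e$ is a target of at most one new piece. In that piece, $K(f)$ is replaced by the restriction of $K(f)\vee A$, which attains $e$ iff $K(f)$ does. Hence $U(e)$ can only shrink. If $e$ goes to $I[L,L_{i-1}]$ or $I[L_i,L']$, its new piece has at most $q/2$ targets.

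Suppose instead that $e$ goes to $I[L_{i-1},L^-]$. Then $e_i$ is the first member of $U(e)$ in the random order. Every target $f$ that goes with $e$ is attained by $K(e_i)$ and has $K(f)\le L^-$. Since $L^-$ does not attain $e_i$, we get $K(f)<K(e_i)$.

Let $f_1$ be the first member of $U(e)$, and let $Y$ count the $f\in U(e)$ with $K(f)<K(f_1)$. Since $f_1$ is uniform in $U(e)$, we have $\mathbb E[Y]\le s/2$. In all cases, the new potential is at most
$$q\max(s/2,Y)\le q(s+Y)/2,$$
whose expectation is at most $\frac34qs$. Potentials start below $n^4$. After $O(\log n)$ levels, with high probability, no target remains, and hence no piece remains. ∎

## 5. Constrained Superstable Marriage

We now return to lists with ties and prove Theorem 1. Each person breaks his or her ties arbitrarily. Every superstable marriage is stable in the resulting strict instance. We compute the set $P$ of stable pairs of that instance by Theorem 6.

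Give each person a variable with values in $\{1,\dots,n\}$. For a man $m$, the value $X[m]$ numbers his options in the strict list from best to worst, with being unmatched last. For a woman $w$, the value $X[w]$ numbers her options from worst to best, with being unmatched first. Let $p_v(e)$ be the value of $X[v]$ that stands for the edge $e$.

For $e=(m,w)$, define two conditions using the original lists, with their ties:

- $A_e$: the man $m$ does not strictly prefer his option $X[m]$ to $w$.
- $B_e$: the woman $w$ strictly prefers her option $X[w]$ to $m$.

Each is a lower bound on one variable. So is every condition $G[m]\ge a$, because regret is a nondecreasing function of $X[m]$. A condition that can never hold is written as $X[v]\ge n+1$. We form the following precedence system.

1. The value $X[v]$ stands for an edge of $P$, or for being unmatched if $v$ has no edge in $P$. Any other value $h$ is excluded by $X[v]\ge h\Rightarrow X[v]\ge h+1$.
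2. For $e=(m,w)\in P$:
$$X[m]\ge p_m(e)\Leftrightarrow X[w]\ge p_w(e),\qquad X[m]>p_m(e)\Leftrightarrow X[w]>p_w(e).$$
3. For every edge $e\notin P$: $A_e\Rightarrow B_e$.
4. For $e=(m,w)\in P$: $A_e\Rightarrow X[m]\ge p_m(e)$, and $X[m]>p_m(e)\Rightarrow B_e$.
5. All the given constraints on regret.

**Lemma 13.** *The solutions of this system are exactly the vectors that describe feasible marriages.*

*Proof.* Let $X$ be a solution. By rule 2, an edge of $P$ is chosen by one of its ends iff it is chosen by the other. With rule 1, this shows that $X$ describes a marriage $M\subseteq P$.

Suppose that $e\notin M$ and $A_e$ holds. If $e\notin P$, rule 3 gives $B_e$. If $e\in P$, rule 4 gives $X[m]>p_m(e)$ and then $B_e$. Thus no edge blocks $M$, and $M$ is feasible by rule 5.

Conversely, let $M$ be feasible. It is stable in the strict instance, so rule 1 holds. For rule 2, let $e=(m,w)$ belong to a stable marriage $N$ of the strict instance, and compare partners in the strict lists.

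- If $e\in M$, both variables stand for $e$.
- If $m$ prefers $w$ to $M(m)$, then $w$ prefers $M(w)$ to $m$, because $M$ is stable.
- If $m$ prefers $M(m)$ to $w$, then $e\in M\vee N$, so $w$ prefers $m$ to $M(w)$.

Both equivalences hold in each case.

Superstability gives $A_e\Rightarrow B_e$ for every $e\notin M$. This yields rule 3 and the second half of rule 4. For the first half, suppose that $e\in P$ and $A_e$ holds. If $e\in M$, then $X[m]=p_m(e)$. Otherwise $B_e$ holds, so $X[w]>p_w(e)$, and rule 2 gives $X[m]>p_m(e)$. Rule 5 holds by assumption. ∎

*Proof of Theorem 1.* Every constraint of the system involves one process or two adjacent processes. The system can be set up by exchanging $O(n)$ numbers over each link. We apply Theorem 4 with $H=n$.

By Lemma 13, everyone learns whether a feasible marriage exists and which partners he or she can have. The solutions are closed under componentwise minimum. Hence the smallest possible values of all the variables together describe a feasible marriage, and it minimizes the regret of every man. ∎

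If only one side has ties, no edge outside a marriage has two indifferent ends. Strong stability [16] then coincides with superstability, so Theorem 1 covers that case as well.

## 6. A Lower Bound for the Constrained Problem

*Proof of Theorem 2.* Suppose that Alice and Bob hold nonempty sets $A,B\subseteq\{1,\dots,k\}$. Deciding whether the sets intersect, with error probability $1/3$, requires $\Omega(k)$ bits of communication [18].

Alice builds a market with $t=|A|$ men and $t$ women, indexed modulo $t$. Man $i$ has the list $w_i,w_{i+1},\dots,w_{i+t-1}$. Each woman prefers the men who rank her lower. For every $h$, giving each man his $h$th choice is a stable marriage. Call one of the men Peter. All $t$ women are his stable partners.

Alice adds $2k-t$ further couples whose members rank each other first. These couples belong to every stable marriage. Each added woman lists Peter second. Alice inserts these women into Peter's list so that the original women, in their original order, occupy the positions $2a$ for $a\in A$. Peter's possible regrets in stable marriages are now exactly $\{2a:a\in A\}$.

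Bob builds a market from $B$ in the same way, with a man called Paul. The only link between the two markets joins Peter and Paul. The constraints say that
$$G[\text{Peter}]\le G[\text{Paul}]\le G[\text{Peter}]+1 .$$
These are precedence constraints. They are acyclic, since they only require the proposals of the two men to alternate, starting with Paul. Both regrets are even, so a feasible marriage exists iff $A\cap B\ne\emptyset$.

There are $n=8k$ people. Everyone is within distance two of Peter or Paul, so the diameter is at most five. Alice and Bob can simulate a round by exchanging $O(\log n)$ bits. Hence $\Omega(n/\log n)$ rounds are necessary. ∎

## 7. Conclusions and Future Work

We have shown that stable and superstable marriage with precedence constraints have randomized round complexity $\tilde\Theta(n)$. The same number of rounds suffices to find every pair that occurs in a feasible marriage. With the $\alpha$ synchronizer [1], the upper bound also holds for time in an asynchronous network. Theorem 4 applies to any LLP problem given by precedence constraints between neighbors.

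Three questions remain open. First, our algorithm may send $\tilde O(n)$ messages over each link, far more than the algorithm of [11]. We do not know whether near-linear time can be achieved with $\tilde O(n^2)$ messages when there are $O(n^2)$ constraints. Second, we do not handle strongly stable marriages when both sides have ties. Third, Section 3 relies on each constraint having a single premise. It would be interesting to extend it to general lattice-linear constraints.

## References

1. B. Awerbuch. Complexity of network synchronization. *J. ACM*, 1985.
2. N. Cao, J. T. Fineman, and K. Russell. Efficient construction of directed hopsets and parallel approximate shortest paths. *STOC*, 2020.
3. Y.-J. Chang and K. Chatterjee. A few shared random bits suffice for constant-round almost stable matching. arXiv:2608.24102, 2026.
4. C. M. Chase and V. K. Garg. Detection of global predicates: Techniques and their limitations. *Distributed Computing*, 1998.
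5. T. Feder, N. Megiddo, and S. A. Plotkin. A sublinear parallel algorithm for stable matching. *Theoretical Computer Science*, 2000.
6. J. T. Fineman. Nearly work-efficient parallel algorithm for digraph reachability. *STOC*, 2018.
7. T. Fleiner, R. W. Irving, and D. F. Manlove. Efficient algorithms for generalized stable marriage and roommates problems. *Theoretical Computer Science*, 2007.
8. P. Floréen, P. Kaski, V. Polishchuk, and J. Suomela. Almost stable matchings by truncating the Gale–Shapley algorithm. *Algorithmica*, 2010.
9. D. Gale and L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly*, 1962.
10. V. K. Garg. Predicate detection to solve combinatorial optimization problems. *SPAA*, 2020.
11. V. K. Garg. Lattice linear predicate algorithms for the constrained stable marriage problem with ties. arXiv:2208.01370, 2022.
12. M. Ghaffari. Near-optimal scheduling of distributed algorithms. *PODC*, 2015.
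13. D. Gusfield. Three fast algorithms for four problems in stable marriage. *SIAM J. Computing*, 1987.
14. D. Gusfield and R. W. Irving. *The Stable Marriage Problem: Structure and Algorithms*. MIT Press, 1989.
15. C. Hu and V. K. Garg. Characterization of super-stable matchings. *WADS*, 2021.
16. R. W. Irving. Stable marriage and indifference. *Discrete Applied Mathematics*, 1994.
17. A. Jambulapati, Y. P. Liu, and A. Sidford. Parallel reachability in almost linear work and square root depth. *FOCS*, 2019.
18. B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Mathematics*, 1992.
19. A. Kipnis and B. Patt-Shamir. On the complexity of distributed stable matching with small messages. *Distributed Computing*, 2010.
20. F. T. Leighton, B. M. Maggs, and S. B. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica*, 1994.
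21. A. Nemirovski. Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optimization*, 2004.
22. R. Ostrovsky and W. Rosenbaum. Fast distributed almost stable matchings. *PODC*, 2015.
23. A. E. Roth, U. G. Rothblum, and J. H. Vande Vate. Stable matchings, optimal assignments, and linear programming. *Mathematics of Operations Research*, 1993.
24. W. Schudy. Finding strongly connected components in parallel using O(log² n) reachability queries. *SPAA*, 2008.
25. C.-P. Teo and J. Sethuraman. The geometry of fractional stable matchings and its applications. *Mathematics of Operations Research*, 1998.
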